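# K-Best Transformation Synchronization without a Symmetry Group: How Long the Lists Must Be

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study K-best transformation synchronization when the $K$ transformations confused by pairwise matching need not form a group. On random graphs whose inliers have constant average degree $c>1$, we show that capturing a constant fraction of the ground truths takes lists of length $K^{\rho/(\rho-1)+o(1)}$ in the worst case. Here $\rho=\rho(c)$ is the limiting maximum subgraph density, and the number $n$ of scans tends to infinity before $K$ does. A lower bound with exponent $d/(d-2)$ holds on every graph of maximum degree $d\ge3$, and random regular graphs without outliers attain it. For exact recovery with fixed $K\ge3$ and no outliers, lists of length $K$ have a sharp threshold at average degree $K\log n$. Our upper bounds are information-theoretic. They assume exact inliers and outlier values fixed independently of the graph.

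## A. Introduction

Sun, Zhuo, Mohan and Huang [15] proposed to report $K$ transformations for each scan instead of one. They motivate this output for symmetric, approximately symmetric and non-symmetric objects. Their recovery guarantee (Theorem A.1 of their supplement) assumes that the $K$ ground truths come from a symmetry group and that the average degree is a power of $n$. We determine how far such a guarantee can extend toward sparse graphs without the group.

### A.1. Noise Model

A *confusion set* is a set $S\subset SE(3)$ of $K$ transformations with $I\in S=S^{-1}$. Scan $i$ has a pose $g_i\in SE(3)$, and the ground truths from scan $i$ to scan $j$ are $\mathcal T_{ij}=g_jSg_i^{-1}$. The input is generated as follows:

- Each pair $i<j$ is independently an edge with probability $p_e$.
- Each edge is independently an *inlier* with probability $p_g$. An inlier carries $T_{ij}=g_js_{ij}g_i^{-1}$, with an independent uniform *label* $s_{ij}\in S$.
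- Every other edge carries $T_{ij}=O_{ij}$, where $O$ is an arbitrary array fixed before the graph is drawn.

We set $T_{ji}=T_{ij}^{-1}$ and $s_{ji}=s_{ij}^{-1}$. When $S$ is a group, the inliers follow the model of [15], with exact equality in place of binning.

An *estimator of length $\ell$* outputs lists $L_{ij}$ of at most $\ell$ transformations. It knows $K$, $p_e$ and $p_g$, but not the instance $(S,g,O)$. Its *recall* is

$$\operatorname{rec}(L)=\binom n2^{-1}\sum_{i<j}\frac{|L_{ij}\cap\mathcal T_{ij}|}{K}.$$

In the lemmas and theorems, $o(\cdot)$ and "with high probability" refer to $n\to\infty$ with $K$ fixed.

### A.2. Overview of the Results

Suppose $S$ is a group and $p_g=1$. Then the product along any walk from $i$ to $j$ lies in $\mathcal T_{ij}$. In a giant component these products exhaust $\mathcal T_{ij}$ with high probability, since the fundamental cycles give independent uniform elements of a conjugate of $S$. So length $K$ suffices there. Without the group, we prove the following.

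- **Constant degree.** Let $c=np_ep_g>1$ and $p_g$ be fixed, and let $K$ be large. Recall bounded below independently of $K$ requires length $\Omega((K/\log K)^\gamma)$, where $\gamma=\rho/(\rho-1)>1$. Length $K^{\gamma+\epsilon}$ suffices for every instance (Theorems B.1 and C.1).
- **Designed graphs.** The lower bound holds with $\gamma=d/(d-2)$ on every graph of maximum degree $d\ge3$. For $p_g=1$, random $d$-regular graphs attain this exponent.
- **Recovery of $K$.** For $c\ge3$ and large $K$, a matcher with $K$ confusions can be nearly indistinguishable from a true symmetry of order $\Theta((K/\log K)^\gamma)$ (Theorem B.2).
- **Exact recovery.** Let $p_g=1$, $K\ge3$ and $np_e=a\log n$ with $a>1$. Lists of length $K$ recover all ground truths from the root scan if $a>K$, and cannot in general if $a<K$. When $a$ and $K/a$ are both large, the optimal length is asymptotic to $K^2/a$ (Theorem D.1).

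Our estimators use exact arithmetic, and we do not claim that they run in polynomial time.

**Related works.** The closest work is [15]. Sun and Huang [14] start from several candidates per pair and seek one pose per scan. Lerman and Shi [9] treat outliers when each pair has one ground truth. We know of no earlier nontrivial lower bound on the list length in this model.

General impossibility results for synchronization come from information percolation [1, 13]. They do not give our bounds, because the contraction coefficient of our noise channel tends to one. We use the classical high-temperature expansion in flows. Coulson et al. [5] use a cluster expansion at a comparable scale to approximate Unique Games partition functions. The constant $d/(d-2)$ also arises from the edge–vertex entropy inequality [3]. We borrow truncation by subgraph density from Ding and Du [6], and Section B.2 is a second moment argument in the spirit of [4]. Our upper bounds adapt Winnow [10], weighted majority [11] and its list version [12].

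We use the following result of Anantharam and Salez [2], in the form of Propositions 2.1 and 2.3 of [6].

**Lemma A.1.** ***(Densest subgraph)*** *For $c>1$ there are constants $\rho=\rho(c)>1$ and $\delta>0$ with the following properties. The maximum ratio of edges to vertices over subgraphs of $G(n,c/n)$ converges in probability to $\rho$. With high probability it is attained on at least $\delta n$ vertices.*

Moreover $\rho(c)\to1$ as $c\downarrow1$ [6], so the exponent $\gamma$ can be arbitrarily large.

## B. Lower Bounds on the List Length

In this section, we construct hard confusion sets that consist of rotations about a single axis.

### B.1. Conditions that Rule Out Short Lists

The key idea is to spread $S$ inside a much larger cyclic rotation group $C_N$, so that the input says almost nothing about the relative pose of two distant scans. We identify $C_N$ with $\mathbb Z_N$ and write

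$$\omega=e^{2\pi\sqrt{-1}/N},\qquad \hat\nu(\xi)=\frac1K\sum_{s\in S}\omega^{-\xi s},\qquad \lambda=\max_{\xi\ne0}|\hat\nu(\xi)|.$$

The poses $\theta_i$ are independent and uniform in $\mathbb Z_N$. We reveal $S$ and the inlier graph to the estimator, after which the outliers carry no information. An inlier $e=(u,w)$ carries $Y_e=\theta_w-\theta_u+s_e$. For an edge set $A$, let $V(A)$ be its vertex set and $v(A)=|V(A)|$.

**Construction stage.** We first choose $S$.

**Lemma B.1.** ***(Flat confusion sets)*** *For $\gamma>1$ and $z>0$ there is $\kappa>0$ with the following property. For all large $K$, there are $N=\kappa(K/\log K)^\gamma+O(1)$ and a confusion set $S\subset\mathbb Z_N$ of size $K$ with*

$$\lambda^2\le\frac{16\log(2N)}K,\qquad \lambda N^{1/(2\gamma)}\le z.$$

*Proof.* Take $N\equiv K\pmod 2$, and note that $N\ge K$ for large $K$. Put into $S$ the one or two solutions of $2x=0$. Complete $S$ with at most $K/2$ pairs $\{x,-x\}$, sampled uniformly without replacement.

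For $\xi\ne0$ the character sums to zero over $\mathbb Z_N$, so the real variable $K\hat\nu(\xi)$ has mean in $[-2,2]$. Each pair contributes a number in $[-2,2]$. By Hoeffding's inequality for sampling without replacement [8], a deviation above $y=2\sqrt{K\log(2N)}$ has probability at most $2e^{-y^2/(4K)}=1/N$. A union bound over the $N-1$ frequencies gives a set with $K\lambda\le 2+y\le2y$, which is the first inequality.

For large $K$ it follows that $\lambda^2N^{1/\gamma}\le16(\gamma+1)(2\kappa)^{1/\gamma}$. This is at most $z^2$ when $\kappa$ is small. □

**Expansion stage.** We next bound what the input reveals about one pair.

**Lemma B.2.** ***(Decoupling of two scans)*** *Fix the inlier graph and two scans $i\ne j$. Let $\Delta_{ij}$ be the total variation distance between $(Y,\theta_j-\theta_i)$ and $(Y,U)$, where $U$ is uniform and independent of $Y$. Then*

$$\Delta_{ij}\le\frac N2\sum_A\lambda^{|A|}N^{(|A|-v(A))/2},\tag{1}$$

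*where $A$ ranges over connected sets of inlier edges with $i,j\in V(A)$.*

*Proof.* Take $(Y,x)$ uniform as the reference measure. For $e=(u,w)$, define

$$f_e=\frac NK\mathbf 1[Y_e-\theta_w+\theta_u\in S]-1=\sum_{\xi\ne0}\hat\nu(\xi)\,\omega^{\xi(Y_e-\theta_w+\theta_u)},$$

$$\phi=N\mathbf 1[\theta_j-\theta_i=x]-1=\sum_{\xi\ne0}\omega^{\xi(x-\theta_j+\theta_i)}.$$

The densities of the two laws differ by

$$D=\mathbb E_\theta\Big[\phi\prod_e(1+f_e)\Big]=\sum_F\mathbb E_\theta\Big[\phi\prod_{e\in F}f_e\Big],$$

where $F$ ranges over all sets of inlier edges.

Suppose the component of $i$ in $F$ does not contain $j$. Adding one uniform constant to all poses in this component preserves each $f_e$ with $e\in F$ and averages $\phi$ to zero. So this term vanishes.

Group the remaining terms by the edge set $A$ of that component. The rest of $F$ is an arbitrary set of edges avoiding $V(A)$. Hence $D=\sum_AW_AZ_A$, where

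$$W_A=\mathbb E_\theta\Big[\phi\prod_{e\in A}f_e\Big],\qquad Z_A=\mathbb E_\theta\prod_{e\cap V(A)=\emptyset}(1+f_e).$$

Under the reference measure, $Z_A$ is nonnegative, has mean one, and is independent of $W_A$. Therefore

$$2\Delta_{ij}=\mathbb E|D|\le\sum_A\|W_A\|_2.$$

Now expand $W_A$ in characters, treating $\phi$ as an extra edge from $i$ to $j$. A choice of frequencies survives the average over $\theta$ only if it is a $\mathbb Z_N$-flow, meaning that its signed sum at every vertex is zero. A connected multigraph with $|A|+1$ edges and $v(A)$ vertices has $N^{|A|+2-v(A)}$ flows. Distinct flows give distinct characters of $(Y,x)$, and each coefficient has modulus at most $\lambda^{|A|}$. Parseval's identity gives $\|W_A\|_2^2\le\lambda^{2|A|}N^{|A|+2-v(A)}$, which proves (1). □

Write $r(A)=|A|-v(A)+1$ for the number of independent cycles of a connected edge set.

**Lemma B.3.** ***(Counting connected sets)*** *There is $\Lambda=\Lambda(c)\ge1$ such that, in $G(n,c/n)$, the expected number of connected sets $A$ of $k\ge1$ edges is at most:*

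1. *$\Lambda^k/n$, counting those that contain two given vertices;*
2. *$\Lambda^k$, counting those with $r(A)=1$;*
3. *$\Lambda^k/n$, counting those with $r(A)\ge2$.*

*Proof.* Choose a spanning tree and $r$ further edges. On a given set of $v$ vertices, the expected count is at most

$$v^{v-2}\Big(\frac cn\Big)^{v-1}\frac{y^r}{r!},\qquad y=\frac{cv^2}{2n}\le\frac{cv}2.$$

For the first claim, multiply by $n^{v-2}/(v-2)!$ and use $y^r/r!\le e^y$. This gives at most $e^vc^{v-1}e^{cv/2}/n$.

For the other claims, multiply by $n^v/v!$. For $r=1$ this gives at most $(ec)^v$. For $r\ge2$, the bound $y^r/r!\le y^2e^y$ gives at most $e^vc^{v+1}v^2e^{cv/2}/n$. In each case, sum over $v\le k+1$. □

Combining the three lemmas gives our main lower bound.

**Theorem B.1.** *Consider either of two settings:*

1. *the random model with $np_ep_g=c>1$ fixed, and $\gamma=\rho(c)/(\rho(c)-1)$;*
2. *any graphs of maximum degree at most a fixed $d\ge3$ in place of the random graph, and $\gamma=d/(d-2)$.*

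*For all large $K$ there are $N=\Theta((K/\log K)^\gamma)$ and a confusion set $S\subset C_N$ of size $K$ with the following property. For independent uniform poses in $C_N$ and any outlier array, every estimator of length $\ell$ satisfies*

$$\mathbb E\operatorname{rec}(L)\le\frac\ell N+o(1).$$

*This holds even if the estimator knows $S$ and the inlier graph. The constants in $\Theta(\cdot)$ depend only on $c$ or $d$.*

*Proof.* Fix the inlier graph. The expected fraction of $\mathcal T_{ij}$ in $L_{ij}$ equals $\Pr[\theta_j-\theta_i+s\in L_{ij}]$ for a fresh uniform $s\in S$. Replacing $\theta_j-\theta_i$ by $U$ bounds it by $\ell/N+\Delta_{ij}$.

In the first setting, apply Lemma B.1 with $z=1/(4\Lambda)$. Since $1/\gamma=1-1/\rho$ and $N$ is fixed, some $\rho'>\rho$ satisfies

$$\lambda N^{(1-1/\rho')/2}\le\frac1{2\Lambda}.\tag{2}$$

Let $\mathcal D$ be the event that $|A|\le\rho'v(A)$ for all inlier edge sets $A$. By Lemma A.1, it holds with high probability. On $\mathcal D$, each term of the sum in (1) is at most $(2\Lambda)^{-|A|}$. Lemma B.3 then gives

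$$\mathbb E\Delta_{ij}\le \frac N{2n}+\Pr[\mathcal D^c]=o(1).$$

In the second setting, take $z=1/(2d^2)$. Every edge set satisfies $|A|-v(A)\le|A|/\gamma$. A connected set of $k$ edges through $i$ is traced by a walk of length $2k$ from $i$, so there are at most $d^{2k}$ such sets. Hence

$$\Delta_{ij}\le\frac N2\sum_{k\ge\operatorname{dist}(i,j)}2^{-k}=N2^{-\operatorname{dist}(i,j)}.$$

Because degrees are bounded, the average of this over all pairs tends to zero. □

The bound does not depend on demanding infinite precision. It remains true if a listed rotation counts as correct within any angle smaller than $\pi/N$, since it is that close to at most one element of $C_N$.

### B.2. Recovery of $K$

Section A.2 of the supplement of [15] estimates the number of ground truths from the input. Our example shows that this is impossible in general at constant degree.

**Theorem B.2.** *Let $c\ge3$, and take $S$, $N$ and the poses from the first setting of Theorem B.1. Compare the input generated by $S$ with the input generated by the symmetry group $C_N$, using the same outlier array. Then $\gamma<3$, and the total variation distance between the two inputs is at most*

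$$O_c\big((\log K/K)^{(3-\gamma)/2}\big)+o(1).$$

*Proof.* Deleting the linearly many isolated vertices of $G(n,c/n)$ shows that $\rho>c/2\ge3/2$. Hence $\gamma<3$.

Fix the inlier graph. Under $C_N$ the vector $Y$ is uniform, and under $S$ it has density $Z=\mathbb E_\theta\prod_e(1+f_e)$. The terms of $Z$ indexed by different edge sets are orthogonal, and each factors over connected components. A component that is a tree contributes zero, since it has no nonzero flow. Counting flows as in Lemma B.2 gives

$$\mathbb EZ^2\le e^{\Psi},\qquad \Psi=\sum_{A\text{ connected},\ r(A)\ge1}\lambda^{2|A|}N^{r(A)}.$$

So the conditional distance is at most $\min\{1,\frac12\sqrt{e^\Psi-1}\}\le\sqrt\Psi$.

Apply Lemma B.3, using (2) for the sets with $r(A)\ge2$. This gives

$$\mathbb E[\Psi\mathbf 1_{\mathcal D}]\le N\sum_{k\ge3}(\Lambda\lambda^2)^k+\frac Nn\le2\Lambda^3N\lambda^6+\frac Nn.$$

By Lemma B.1, $N\lambda^6=O_c((\log K/K)^{3-\gamma})$. Jensen's inequality and $\Pr[\mathcal D^c]=o(1)$ complete the proof. □

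## C. Matching Upper Bounds

In this section, we show that the exponents of Theorem B.1 cannot be raised, even though $S$ is unknown and need not be commutative.

The proof has a guessing stage and a voting stage. Guessing the labels on a spanning forest of a dense inlier subgraph costs a factor $K$ per vertex. A correct guess predicts about $\rho-1$ further edges per vertex. If each such prediction multiplies its weight by slightly more than $K^{1/(\rho-1)}$, the correct guess must eventually affect the vote.

We read $M$ edges in rounds, where round $t$ shows a pair $i_t<j_t$ and its transformation $T_t$. The sequence is *$b$-spread* if, given the past, each pair comes next with probability at most $b/\binom n2$. Inlier status and labels are drawn afresh in each round.

**Lemma C.1.** ***(Spread orders)*** *Order the edges uniformly at random, and let $n$ be large.*

1. *An Erdős–Rényi graph conditioned on having $M=o(n^2)$ edges is $2$-spread.*
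2. *For fixed $0<\eta<d/2$, the first $\lceil(d/2-\eta)n\rceil$ edges of a uniform $d$-regular graph are $(d/\eta)^2$-spread.*

*Proof.* In the first case, the next pair is uniform among the unused pairs.

In the second case, the unread edges form a uniform completion, and there are at least $\eta n$ of them. Given a completion containing $ij$, choose an unread oriented edge $kl$ with neither end equal or adjacent to $i$ or $j$. Replace $ij,kl$ by $ik,jl$. There are at least $2\eta n-O(d^2)\ge\eta n$ choices, and each resulting completion arises at most $d^2$ times. So $ij$ is an unread edge with probability at most $d^2/(\eta n)$, and it comes next with probability at most $d^2/(\eta n)^2$. □

**Guessing stage.** Write $S=\{s_1,\dots,s_K\}$, and represent transformations by $4\times4$ matrices. Introduce matrix variables $x_1,\dots,x_K,\bar x_1,\dots,\bar x_K$. Their entries are the coordinates of $\mathbb C^q$, where $q=32K$.

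The *guesser* is a randomized procedure that maintains a forest on the scans. Each forest edge has a guessed index $k\in[K]$. Each tree has a root $o$ and an irreducible variety $\mathcal V\subset\mathbb C^q$. Initially all trees are single vertices and $\mathcal V=\mathbb C^q$. A tree is *large* if it has at least $\sqrt n$ vertices, and *small* otherwise.

In each tree, define polynomial matrices recursively from $P_o=\bar P_o=I$. For a forest edge $i<j$ with index $k$, set

$$P_j=T_{ij}P_i\bar x_k,\qquad \bar P_j=x_k\bar P_iT_{ij}^{-1}\qquad\text{if $i$ is the parent},$$

$$P_i=T_{ij}^{-1}P_jx_k,\qquad \bar P_i=\bar x_k\bar P_jT_{ij}\qquad\text{if $j$ is the parent}.$$

For $i,j$ in the same tree, put $F_{ijk}=P_jx_k\bar P_i$. Its entries have degree at most $2n$.

For a pair $i<j$ in the same large tree, the guesser *predicts* the value of each $F_{ijk}$ that is constant on $\mathcal V$. For other pairs it predicts nothing. So it makes at most $K$ predictions per pair.

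The guesser accepts each round with probability $\pi\in\{\frac12,1\}$ and otherwise ignores it. On accepting $(i,j,T)$, it acts in two cases only:

- **Merge.** If $i$ and $j$ lie in different trees, it adds the edge with a uniform index. The new tree keeps the root and variety of the larger tree, with ties broken by a fixed rule.
- **Cut.** If they lie in the same large tree and $T$ was not predicted, it picks a uniform $k$. It takes the first entry $\varphi$ of $F_{ijk}-T$ that is nonconstant on $\mathcal V$, and replaces $\mathcal V$ by a uniformly chosen irreducible component of $\mathcal V\cap\{\varphi=0\}$. If there is no such entry or component, it does nothing.

A *run* is a possible sequence of these random choices.

**Lemma C.2.** ***(Faithful runs)*** *Let the sequence be $b$-spread, with $b$ fixed and $M\to\infty$. With high probability, the following holds simultaneously for all sets $R$ of inlier rounds, where for $\pi=1$ we require that $R$ contain every round. If $R$ spans at most $v$ vertices, then some run of probability at least $\pi^MK^{-v}e^{-o(n)}$ predicts $T_t$ in all but*

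$$v+\frac{4M}{\log n}+o(n)$$

*rounds of $R$.*

*Proof.* For a root $o$, let $x^o$ be the point with $x_k=g_os_kg_o^{-1}$ and $\bar x_k=x_k^{-1}$. The *faithful run* accepts exactly $R$, always guesses the true index, and always chooses a component containing $x^o$. By induction along each tree,

$$P_i(x^o)=g_ig_o^{-1},\qquad \bar P_i(x^o)=g_og_i^{-1},\qquad F_{ijk}(x^o)=g_js_kg_i^{-1}.$$

At a cut, the true $k$ satisfies $F_{ijk}(x^o)=T$. Since $T$ was not predicted, $F_{ijk}$ is nonconstant on $\mathcal V$. So $\varphi$ exists and vanishes at $x^o$, and the faithful run is well defined.

We use the affine Bézout inequality [7]. If $\varphi$ has degree at most $2n$ and is nonconstant on an irreducible $\mathcal V$, then the components of $\mathcal V\cap\{\varphi=0\}$ have dimension $\dim\mathcal V-1$, and their degrees sum to at most $2n\deg\mathcal V$. Hence each root sees at most $q$ cuts, each with at most $(2n)^q$ components.

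A root first belongs to a large tree when two small trees merge into a large one. The vertex sets at these merges are disjoint, so there are at most $\sqrt n$ such roots. Thus the run makes at most $q\sqrt n$ cuts and at most $v$ merges. Its probability is at least

$$\pi^MK^{-v}\big(K(2n)^q\big)^{-q\sqrt n}=\pi^MK^{-v}e^{-o(n)}.$$

Every round of $R$ is predicted unless it is a merge, a cut, or lies inside a small tree. It remains to count the last kind.

For any fixed set of accepted rounds, the forest is determined by the past, and at most $n^{3/2}/2$ pairs lie inside small trees. So a round lies inside a small tree with conditional probability at most $2b/\sqrt n$. Take a union bound over the accepted set and over the set of such rounds. The probability that some accepted set has at least $4M/\log n$ of them is at most

$$4^M(2b/\sqrt n)^{4M/\log n}=4^Me^{-(2-o(1))M}=o(1).\qquad\square$$

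**Voting stage.** The estimator follows all runs at once. It starts with weight one on the empty run. In each round it first forms lists $L^t_{ij}$ for all pairs from the current predictions. It then reads the edge and adjusts the weights. Finally, it splits the weight of each run among its continuations according to their probabilities. Round $t$ is a *hit* if $T_t\in L^t_{i_tj_t}$, and a *miss* otherwise.

**Lemma C.3.** ***(Promotion)*** *For $\beta>1$, the weights can be adjusted so that all lists have length at most $\beta K$ and the following holds. If a run has probability $p$ and predicts $T_t$ in $\mu$ missed rounds, then $p\beta^\mu\le2^M$.*

*Proof.* List the matrices that are predicted by runs holding at least a $1/\beta$ share of the weight. There are at most $\beta K$ of them. On a miss, multiply by $\beta$ the weight of each run that predicted $T_t$. These runs held less than a $1/\beta$ share, so the total weight at most doubles. The given run ends with weight $p\beta^\mu$, and the total is at most $2^M$. □

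Together, Lemmas C.1–C.3 give the converse of Theorem B.1.

**Theorem C.1.** *Consider either of two settings:*

1. *the random model with $np_ep_g=c>1$ and $p_g\in(0,1]$ fixed, and $\rho=\rho(c)$;*
2. *a uniform $d$-regular graph with $d\ge3$ fixed and $p_g=1$, and $\rho=d/2$.*

*Let $\gamma=\rho/(\rho-1)$ and $\epsilon>0$. There is $\alpha>0$, independent of $K$, with the following property. For all large $K$, some estimator of length $K^{\gamma+\epsilon}$ has recall at least $\alpha$ with high probability, uniformly over all instances $(S,g,O)$.*

*Proof.* Take $\pi=\frac12$ and $\beta=K^{\gamma-1+\epsilon/2}$. Since $\gamma-1=1/(\rho-1)$, we can define $\eta>0$ by

$$\frac1{\gamma-1+\epsilon/2}=\rho-1-4\eta.$$

In the first setting, read all edges in random order. Let $R$ be the rounds of the densest inlier subgraph from Lemma A.1, and let $v$ be its number of vertices. In the second setting, read the edges specified in Lemma C.1, let $R$ contain all rounds, and put $v=n$. The set $R$ is used only in the analysis. In both settings, with high probability,

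$$|R|\ge(\rho-\eta)v,\qquad v\ge\delta n,\qquad M\le Cn,$$

where $\delta$, $C$ and the spread constant $b$ do not depend on $K$.

Apply Lemma C.3 to the faithful run. For large $K$ and then large $n$,

$$\mu\le\frac{v\log K+M\log4+o(n)}{\log\beta}\le(\rho-1-3\eta)v.$$

By Lemma C.2, the number of hits in $R$ is therefore at least

$$|R|-v-\mu-o(n)\ge\eta\delta n.$$

Given the past, round $t$ is both an inlier and a hit with probability at most $b\operatorname{rec}(L^t)$. By Azuma's inequality, with high probability

$$\frac1M\sum_t\operatorname{rec}(L^t)\ge\frac{\eta\delta}{2bC}=:2\alpha.$$

Let $L_{ij}$ consist of the transformations that occur in at least $\alpha M$ of the lists $L^t_{ij}$. Its length is at most $\beta K/\alpha$, which is at most $K^{\gamma+\epsilon}$ for large $K$. The average above is at most $\operatorname{rec}(L)+\alpha$, so $\operatorname{rec}(L)\ge\alpha$. □

## D. Exact Recovery of the K-best Solution

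In this section, we return to the criterion of [15], which concerns every scan. An estimator *covers* the instance if $\mathcal T_{1i}\subset L_{1i}$ for all $i\ge2$. For length $K$, this is exact recovery. Throughout the section, $K\ge3$ and $a>1$ are fixed, $p_g=1$, and $p_e=a\log n/n$.

We first give the obstruction. A few extra confusions added to a group may never be observed at some scans.

**Lemma D.1.** ***(Hidden confusions)*** *For every integer $u$ with $1\le u<K/a$, there is a distribution on instances for which every estimator of length less than $(K-u)(u+1)$ covers with probability $o(1)$.*

*Proof.* Let $H=C_{K-u}$. Choose half-turns $\tau_1,\dots,\tau_u$ such that the cosets $H,H\tau_1,\dots,H\tau_u$ are distinct, and set $S=H\cup\{\tau_1,\dots,\tau_u\}$. Let $g_1=I$, and let the other poses be independent and uniform in $H$.

Call a scan $i\ge2$ *hidden* if all its edges have labels in $H$. The edges with labels outside $H$ form $G(n,(au/K)\log n/n)$. Since $au/K<1$, the number $X$ of hidden scans tends to infinity in probability.

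Reveal which labels lie in $H$, and reveal the poses of all scans that are not hidden. An edge labelled in $H$ carries a uniform element of $H$ whatever the poses are. So, given the input, the hidden poses remain independent and uniform.

The union of the sets $xS$ over $x\in H$ has $(K-u)(u+1)$ elements. A shorter list fails to contain $xS$ for at least one $x$. The conditional probability of covering is thus at most $(1-1/|H|)^X$, which tends to zero. □

For the upper bound, fix a small $\eta=\eta(K,a)>0$. Assign each edge independently to a first batch with probability $\eta$, and otherwise to a second batch.

**Learning stage.** The first batch determines the ground truths of almost all pairs.

**Lemma D.2.** ***(Almost exact recovery)*** *From the first batch one can compute lists $\hat{\mathcal T}_{ij}=\hat{\mathcal T}_{ji}^{-1}$ of length at most $K$ that, with high probability, equal $\mathcal T_{ij}$ for all but $o(n^2)$ pairs.*

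*Proof.* With high probability the batch has $M=\Theta(n\log n)$ edges. Read them in random order, and follow all runs of the guesser with $\pi=1$. List the matrices that are predicted by more than a $K/(K+1)$ share of the weight. There are at most $K$ of them. On a miss, halve the weight of each run that did not predict $T_t$.

Each miss multiplies the total weight by at most $1-1/(2K+2)$. By Lemma C.2, the faithful run has probability $e^{-O(n)}$ and is halved $O(n)$ times. So there are $O(n)$ misses.

Let $\zeta_t$ be the fraction of pairs with $L^t_{ij}\ne\mathcal T_{ij}$. Each such list omits a ground truth. So, given the past, round $t$ is a miss with probability at least $(\zeta_t-M/\binom n2)/K$. Azuma's inequality gives $\sum_t\zeta_t=O(n)=o(M)$ with high probability.

Output $L^t$ for a uniform $t$, discarding matrices outside $SE(3)$. Markov's inequality completes the proof. □

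**Completion stage.** Choose two independent uniform scans $m$ and $m'$ as *hubs*. Call $l$ *sound* for a hub $m$ if $l\ne m$ and $\hat{\mathcal T}_{ml}=\mathcal T_{ml}$. By Lemma D.2, with high probability each hub has $o(n)$ unsound scans, and $m'$ is sound for $m$.

For a scan $i$, each second-batch neighbor $l$ *nominates* the elements of $T_{li}\hat{\mathcal T}_{ml}$, where $\hat{\mathcal T}_{mm}=\emptyset$. Put $\sigma=\eta\log n$. Let $\mathcal C_i^m$ be the set of transformations nominated by all but at most $\sigma$ of these neighbors. Define $\mathcal C_i^{m'}$ in the same way.

**Lemma D.3.** ***(Surviving candidates)*** *If $\eta$ is small enough, then with high probability the following hold for every scan $i$, and likewise with $m'$ in place of $m$:*

1. *$g_ig_m^{-1}\in\mathcal C_i^m$ and $|\mathcal C_i^m|\le K$;*
2. *if $g_ixg_m^{-1}\in\mathcal C_i^m$, then $|xS\setminus S|\le\lfloor K/a\rfloor$;*
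3. *if $g_1xg_m^{-1}\in\mathcal C_1^m$, then $xS=S$.*

*Proof.* Condition on the first batch, its output and the hubs. We may assume that each hub has $o(n)$ unsound scans and that the first batch has maximum degree $O(\log n)$. The remaining pairs are independently second-batch edges, with a probability in $[(1-\eta)p_e,p_e]$.

For $J\subset S$, let $X_{i,J}$ count the second-batch neighbors $l$ of $i$ with $s_{li}\in J$. This variable is binomial, with mean at least $(1-\eta-o(1))(a|J|/K)\log n$. For small $\eta$, three properties hold with high probability:

- **Large label sets occur at every scan.** We have $X_{i,J}>(K+1)\sigma$ for all $i$ and all $J$ with $|J|>K/a$. To see this, use the Chernoff bound $\Pr[X\le y]\le e^{-\mathbb EX}(e\,\mathbb EX/y)^y$ for $y<\mathbb EX$. As $\eta\to0$, the resulting exponent of $n$ tends to $-a|J|/K<-1$, so a union bound applies.
- **Every label occurs at the root.** We have $X_{1,J}>(K+1)\sigma$ for all nonempty $J$, provided that $(K+1)\eta<(1-\eta)a/K$.
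- **Few neighbors are unsound.** For each hub, every scan has at most $\sigma$ unsound second-batch neighbors. Their expected number is $o(\log n)$, so the failure probability for one scan is smaller than every power of $n$.

A sound neighbor $l$ nominates exactly $g_is_{li}Sg_m^{-1}$. Since $S=S^{-1}$, it nominates $g_ixg_m^{-1}$ if and only if $s_{li}\in xS$. In particular, $x=I$ survives.

As $a>1$, the first property applies to $J=S$. So scan $i$ has $D>(K+1)\sigma$ second-batch neighbors. Counting nominations gives $|\mathcal C_i^m|\le KD/(D-\sigma)<K+1$, which proves the first claim.

Now let $J=S\setminus xS$, so that $|J|=|xS\setminus S|$. Suppose that $|J|>K/a$, or that $i=1$ and $J\ne\emptyset$. Then more than $K\sigma$ sound neighbors fail to nominate $g_ixg_m^{-1}$, so it does not survive. This proves the other two claims. □

Combining Lemmas D.1–D.3, we obtain the exact recovery conditions.

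**Theorem D.1.** *Fix $K\ge3$ and $a>1$, and let $p_g=1$ and $p_e=a\log n/n$. Let $\ell^\star$ be the least length for which some estimator covers with high probability, uniformly over all instances. Then*

$$\max_{u\in\mathbb Z,\ 0\le u<K/a}(K-u)(u+1)\ \le\ \ell^\star\ \le\ K+(K-1)\lfloor K/a\rfloor.$$

*In particular, $\ell^\star=K$ if $a>K$, and $\ell^\star\ge2K-2>K$ if $a<K$. Moreover, $\ell^\star/(K^2/a)\to1$ as $a$ and $K/a$ both tend to infinity.*

*Proof.* The lower bound is trivial for $u=0$ and is Lemma D.1 for $u\ge1$.

For the upper bound, take any $Q=g_1xg_m^{-1}\in\mathcal C_1^m$. Since $m'$ is sound for $m$, the third claim of Lemma D.3 gives

$$Q\,\hat{\mathcal T}_{m'm}=g_1xSg_{m'}^{-1}=\mathcal T_{m'1}.$$

Inverting this set gives $\mathcal T_{1m'}$. Output $L_{1i}=\mathcal C_i^{m'}\,\mathcal T_{1m'}$, truncated if it exceeds the stated length.

By the first two claims, with high probability each such product is a union of at most $K$ sets $g_ixSg_1^{-1}$. One of them is $\mathcal T_{1i}$, and each of the others adds at most $\lfloor K/a\rfloor$ elements. So no truncation occurs, and the estimator covers the instance.

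The final assertions follow by comparing the upper bound with the choices $u=0$, $u=1$ and $u=\lceil K/a\rceil-1$. □

An estimator may discard edges at random, so length $K$ also suffices at every higher density. For fixed $K$ and $p_g=1$, exact K-best recovery at the densities of [15] therefore needs no symmetry group. It remains possible down to average degree $(1+\epsilon)K\log n$, and is impossible in general at $(1-\epsilon)K\log n$.
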